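# Credal Learning: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns the main theorem of credal learning, due to Campagner. The theorem bounds the generalization error of learning from credal-set labels by a Rademacher complexity plus terms for the miscalibration and the ambiguity of the annotator. We make three contributions: 1) we prove the theorem, with the same constants, from one identity and one Lipschitz inequality, using no symmetrization theorem, ghost sample, projection or convexity; 2) we obtain its two bounds from a single inequality, with the supremum over hypotheses inside the expectation; 3) we settle an ambiguity in its statement. If the true label is the conditional label distribution, the theorem holds for every loss it allows. If the true label is the sampled class, the theorem is valid exactly for the losses that are affine in the label, and our proof gives a correction term for the others.

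## 1 Introduction

A credal set [1] describes partial knowledge by listing the probability distributions that remain plausible. In machine learning such sets can serve as training labels [6, 11], and the resulting problem is called *credal learning* [3]. The usual method is *generalized risk minimization* (GRM) [5]. It reduces the losses compatible with each credal label to one number, such as their minimum or maximum, and minimizes the sample average of these numbers.

The basic guarantee for GRM is Theorem 2.1 of Campagner [3]. Its published proof passes through two intermediate empirical risks, one of which uses the projection of the true label distribution onto each credal set. This leaves three terms. The first is bounded by the Rademacher symmetrization theorem, whose standard proof introduces a second, "ghost" sample and exchanges points between the two samples at random [10, Lemma 2.3.1]. The second is bounded by calibration, and the third is bounded in two ways, once for each conclusion. (We compare with the argument printed in [3] and have not consulted its separate appendix.)

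We know of no other proof of this theorem. Wang and Chau [11, Theorem 5] prove a related bound for a two-headed classifier under cross-entropy, assuming that the credal sets contain the truth. Menon et al. [8] treat labels that are single distributions. Both also rely on uniform convergence results.

In this work we give a proof that invokes no learning-theoretic result. Its main step is an identity: for any *fixed* choice of signs, the sampling error is the difference of two conditional expectations of the signed empirical loss. The credal sets then enter through one pointwise inequality.

These ingredients have precedents. The Lipschitz comparison is that of [3] with the projection removed, and the one intermediate risk we use corresponds to the Bayes-distilled risk of [8]. Splitting a sum according to its signs is a classical device for centered summands [4, Chapter 1], and a fixed split of the sample underlies the maximal discrepancy of [2]. We claim no priority for the identity itself, which is elementary.

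## 2 Methods

Let $X$ be a feature space, $Y$ a finite set of classes, and $\Delta(Y)$ the set of distributions on $Y$, with a metric $d$. We write $p_y$ for the point mass at $y$. A *credal set* is a nonempty closed convex set $C\subseteq\Delta(Y)$, and $d(q,C)=\inf_{p\in C}d(q,p)$.

Let $\mathcal H$ be a class of hypotheses $h:X\to\Delta(Y)$, and let $l(x,p,h)=g(p,h(x))$ be a loss function. Of the standing assumptions of [3] we keep only boundedness, say $|l|\le B$, and the Lipschitz condition in the label:

$$|l(x,p,h)-l(x,q,h)|\le L\,d(p,q).$$

Neither $\mathcal H$ nor $l$ need be convex. As usual, the functions and suprema that we integrate are assumed measurable.

### 2.1 Credal Learning

The sample $S$ consists of $m$ independent triples $(x_i,y_i,C_i)$ with law $\mathcal D$, of which the learner sees only $(x_i,C_i)$. Let $\mathcal D(x)\in\Delta(Y)$ be the conditional law of $y$ given $x$.

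**Definition 2.1** ([3]). *The distribution $\mathcal D$ is $(1-\eta)$-calibrated if $\mathbb E\,d(\mathcal D(x),C)\le\eta$. Its degree of ambiguity is $\alpha=\mathbb E\,\mathrm{diam}_d(C)$.*

The *true risk* is $L_{\mathcal D}(h)=\mathbb E\,l(x,\tau,h)$, where $\tau\in\Delta(Y)$ is the true label. In [3] the integrand is written $l(x,y,h)$, although $l$ takes a distribution as its second argument. This admits two readings.

- *Soft labels:* $\tau=\mathcal D(x)$. This is the object that the credal sets describe and to which calibration refers.
- *Hard labels:* $\tau=p_y$. This is the more literal reading of the notation.

We treat both together, and call the true loss *unbiased* if

$$\mathbb E\,[\,l(x,\tau,h)\mid x\,]=l(x,\mathcal D(x),h)\quad\text{for all }x,h. \tag{1}$$

For soft labels, (1) holds automatically. For hard labels, it holds if $y$ is determined by $x$, or if $l$ is affine in the label, as cross-entropy is. Section 2.3 shows that the hard-label statement is false in general without (1).

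An *aggregation operator* $A$ assigns to the set $\{l(x,p,h):p\in C\}$ a number $l_A^{IP}(x,C,h)$ between its infimum and its supremum. We use no other property of $A$. Put

$$\rho_A(x,C,h)=\sup_{p\in C}\big|l(x,p,h)-l_A^{IP}(x,C,h)\big|.$$

The minimum and maximum are aggregation operators, and all others lie between them. Hence $\rho_A=\sup_{A'}|l_A^{IP}-l_{A'}^{IP}|$, which is the quantity written $|l_A^{IP}-l_{A^*}^{IP}|$ in [3]. Also $\rho_A$ is at most the oscillation of the loss on $C$, so

$$\rho_A(x,C,h)\le L\,\mathrm{diam}_d(C). \tag{2}$$

Let $L_S^A(h)$ and $\rho_S(h)$ be the sample averages of $l_A^{IP}(x_i,C_i,h)$ and $\rho_A(x_i,C_i,h)$. GRM returns a minimizer of $L_S^A$.

Finally, for $\sigma\in\{-1,1\}^m$ let

$$Z_\sigma(h)=\frac1m\sum_{i=1}^m\sigma_i\,l(x_i,\tau_i,h),\qquad \|Z_\sigma\|=\sup_{h\in\mathcal H}|Z_\sigma(h)|.$$

The *empirical Rademacher complexity* $R_S$ is the average of $\|Z_\sigma\|$ over all $\sigma$. The *expected Rademacher complexity* is $\mathcal R=\mathcal R(\mathcal H,m,l)=\mathbb E R_S$. The variant without absolute values is treated after the proof.

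### 2.2 Learning-Theoretic Properties

Inequalities (4) and (5) below are the two bounds of [3, Theorem 2.1]. In (4), uniformity over $h$ is taken in the stronger sense, with the supremum inside the expectation. Inequality (3) is the corresponding strong form of (5).

**Theorem 2.1.** *Let $\mathcal D$ be $(1-\eta)$-calibrated with degree of ambiguity $\alpha$. Let the labels be soft, or hard and satisfying (1). Then, for every aggregation operator $A$,*

$$\mathbb E\sup_{h\in\mathcal H}\Big(|L_{\mathcal D}(h)-L_S^A(h)|-\rho_S(h)\Big)\le 2\mathcal R+L\eta. \tag{3}$$

*In particular,*

$$\mathbb E\sup_{h\in\mathcal H}|L_{\mathcal D}(h)-L_S^A(h)|\le 2\mathcal R+L(\eta+\alpha), \tag{4}$$

*and, for every $h\in\mathcal H$,*

$$\mathbb E\,|L_{\mathcal D}(h)-L_S^A(h)|\le 2\mathcal R+L\eta+\mathbb E\,\rho_A(x,C,h). \tag{5}$$

*Proof.* Fix $\sigma$. Let $\mathbb E_+$ be the conditional expectation that holds fixed the $x_i$ with $\sigma_i=1$ and integrates out everything else. Define $\mathbb E_-$ likewise for $\sigma_i=-1$. By (1) and independence, the operator that fixes $x_i$ sends $l(x_i,\tau_i,h)$ to $l(x_i,\mathcal D(x_i),h)$, and the other sends it to $L_{\mathcal D}(h)$. Thus, term by term,

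$$\frac1m\sum_{i=1}^m\Big(l(x_i,\mathcal D(x_i),h)-L_{\mathcal D}(h)\Big)=\mathbb E_+Z_\sigma(h)-\mathbb E_-Z_\sigma(h). \tag{6}$$

The function $p\mapsto|l(x,p,h)-l_A^{IP}(x,C,h)|$ is $L$-Lipschitz and is at most $\rho_A(x,C,h)$ on $C$, so

$$\big|l(x,\mathcal D(x),h)-l_A^{IP}(x,C,h)\big|\le\rho_A(x,C,h)+L\,d(\mathcal D(x),C). \tag{7}$$

Together, (6) and (7) give, for all $h$,

$$|L_{\mathcal D}(h)-L_S^A(h)|-\rho_S(h)\le\mathbb E_+\|Z_\sigma\|+\mathbb E_-\|Z_\sigma\|+\frac Lm\sum_{i=1}^m d(\mathcal D(x_i),C_i).$$

The right side does not depend on $h$ and has mean at most $2\,\mathbb E\|Z_\sigma\|+L\eta$. Averaging over $\sigma$ proves (3). Then (4) follows from (2), and (5) follows by fixing $h$. □

Identity (6) replaces the symmetrization theorem and its proof, so there is no second sample and no exchange of points. Inequality (7) replaces the projection and the annotator-relative risk of [3]. It also removes the assumption made there that the aggregated loss is attained at a point of $C$.

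Because the signs stay fixed until the last step, the theorem also holds with $\min_\sigma\mathbb E\|Z_\sigma\|$ in place of $\mathcal R$.

Some authors define the complexity using $\sup_h Z_\sigma(h)$, without the absolute value [9]. The two-sided bounds cannot hold under that convention. A class with one hypothesis has complexity zero, and $C=\{\mathcal D(x)\}$ gives $\eta=\alpha=0$, yet $L_S^A(h)$ is in general random. Each one-sided version does hold, by the same proof. Indeed, since $-Z_\sigma=Z_{-\sigma}$, the right side of (6) is at most $\mathbb E_+\sup_hZ_\sigma(h)+\mathbb E_-\sup_hZ_{-\sigma}(h)$. Its negative obeys the same bound with $\mathbb E_+$ and $\mathbb E_-$ exchanged.

The finite-sample bounds follow from (3) by concentration, as in [3].

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

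$$|L_{\mathcal D}(h)-L_S^A(h)|\le 2R_S+L\eta+\rho_S(h)+8B\sqrt{\frac{\log(1/\delta)}{2m}}.$$

*Proof.* McDiarmid's inequality [7] states that if a function $G$ of $m$ independent variables changes by at most $c/m$ when one variable is replaced, then $G\le\mathbb EG+c\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. Let $G$ be the supremum in (3) minus $2R_S$, so that $\mathbb EG\le L\eta$. Replacing one triple changes each of $L_S^A(h)$, $\rho_S(h)$ and $R_S$ by at most $2B/m$. Hence we may take $c=8B$. □

By (2) and $8<6\sqrt2$, this implies both uniform tail bounds of [3, Corollary 2.1].

### 2.3 Hard Labels

It remains to consider hard labels when (1) fails. Nothing in this section is needed for the proof above. We first determine the losses for which the hard-label reading of [3, Theorem 2.1] is true.

**Proposition 2.1.** *Fix $g$ and use hard labels. Then (4) holds for all $\mathcal D$, $A$, $m$ and convex $\mathcal H$ if and only if $g(\cdot,q)$ is affine for every $q$. The same is true of (5), and of (4) with the supremum outside the expectation.*

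*Proof.* An affine loss satisfies (1), so Theorem 2.1 applies.

Conversely, fix $p,q\in\Delta(Y)$. Let $\mathcal D(x)=p$ and $C=\{p\}$ always, and let $\mathcal H$ consist of the constant hypothesis $h=q$. Then we may take $\eta=0$, and $\alpha=\rho_A=0$. The average of $Z_\sigma(h)^2$ over $\sigma$ is at most $B^2/m$, so $\mathcal R\le B/\sqrt m$. Each of the bounds therefore implies

$$\Big|\sum_{y\in Y}p(y)\,g(p_y,q)-g(p,q)\Big|\le\frac{2B}{\sqrt m}.$$

Letting $m\to\infty$ shows that $g(\cdot,q)$ is affine. □

**Example 2.1.** The squared loss $g(p,q)=\frac12\|p-q\|_2^2$ is admitted in [3]. In the construction above, take two classes and $p=q=(\frac12,\frac12)$. Every hard-label loss equals $\frac14$, so $L_{\mathcal D}(h)=\frac14$ and $\mathcal R\le 1/(4\sqrt m)$, while $L_S^A(h)=0$. Both bounds fail for $m\ge5$. The step of [3] that breaks is the estimate of the second term: calibration controls the distance from $C$ to $\mathcal D(x)$, not its distance to $p_y$.

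One remedy is to measure calibration against the sampled class, requiring $\mathbb E\,d(p_y,C)\le\eta$. Theorem 2.1 already covers this for every loss. It suffices to regard $(x,y)$ as the feature, with hypotheses that ignore $y$, so that the label is determined by the feature.

Another remedy keeps Definition 2.1 and accounts for the failure of (1). Let

$$j(x,h)=\mathbb E\,[\,l(x,\tau,h)\mid x\,]-l(x,\mathcal D(x),h),\qquad J_S(h)=\frac1m\sum_{i=1}^m j(x_i,h).$$

**Proposition 2.2.** *Without assumption (1), the bounds (3)–(5) hold with $L_S^A+J_S$ in place of $L_S^A$. If, moreover, $j(x,h)$ does not depend on $h$, then any measurable minimizer $\hat h$ of $L_S^A$ satisfies*

$$\mathbb E\,L_{\mathcal D}(\hat h)\le\inf_{h\in\mathcal H}L_{\mathcal D}(h)+2\mathcal R+2L(\eta+\alpha). \tag{8}$$

*Proof.* Without (1), identity (6) holds with $J_S(h)$ added to its left side. The rest of the proof of Theorem 2.1 is unchanged.

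If $J_S$ does not depend on $h$, then $\hat h$ also minimizes $L_S^A+J_S$. For any fixed $h$, the corrected form of (4) gives

$$\mathbb E\,L_{\mathcal D}(\hat h)\le\mathbb E\,[L_S^A(h)+J_S]+2\mathcal R+L(\eta+\alpha).$$

By (7) and (2),

$$\mathbb E\,[L_S^A(h)+J_S]\le\mathbb E\,[\,l(x,\mathcal D(x),h)+j(x,h)\,]+L(\eta+\alpha)=L_{\mathcal D}(h)+L(\eta+\alpha).$$

Combining these inequalities and taking the infimum over $h$ proves (8). □

For the squared loss with hard labels, the usual bias–variance expansion gives $j(x,h)=\frac12(1-\|\mathcal D(x)\|_2^2)$, which does not depend on $h$. GRM therefore satisfies the learning guarantee (8) for this loss, despite Example 2.1.

## 3 Conclusion

We derived the generalization theorem of credal learning from identity (6) and inequality (7), with its original constants and without its convexity and attainment assumptions. We also identified the losses for which its hard-label reading is valid, and corrected it for the others. Two questions remain: 1) how much can be gained, for natural hypothesis classes, by replacing $\mathcal R$ with $\min_\sigma\mathbb E\|Z_\sigma\|$; 2) what the best excess-risk guarantee for GRM is when $j(x,h)$ depends on the hypothesis.
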